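# SHARP MINIMAX BOUNDS FOR THE MULTISTAGE KIEFER–WOLFOWITZ PROBLEM IN THE HIGH-DIMENSIONAL PARABOLIC CASE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A concave quadratic function of $d$ variables has its maximum in the unit ball and its principal curvatures in a known interval $[K_1,K_2]$, $0<K_1<K_2$. It may be observed $n$ times in that ball, with normal errors of known variance $\sigma^2$, and the observations must be planned in $R$ stages. Let $V_R$ be the minimax mean square error for the location of the maximum. We prove that, for fixed $R,K_1,K_2,\sigma$ and $d\to\infty$,

$$
V_R\sim\begin{cases}
T_R\!\left(\dfrac{K_2+K_1}{K_2-K_1}\right)^{-2}, & d^2\ll n\ll d^3,\\[2ex]
\left(\dfrac{\sigma^2d^3}{K_1^2\,n}\right)^{R}, & d^3\ll n\ll d^{3+1/(R-1)},\\[2ex]
\dfrac{4\sigma^2d^2}{K_1^2\,n}, & n\gg d^{3+1/(R-1)}.
\end{cases}
$$

Here $T_R$ is the Chebyshev polynomial, and for $R=1$ the second range has no upper end. The first formula comes from a finite-sample bound which also covers growing $R$. For $n=d^\alpha$, $\alpha>2$, $\alpha\ne3$, we deduce how many stages are needed to match the order of the fully sequential risk. The constants on the boundaries between the ranges are not determined.

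**2. Introduction.** There are two classical ways to locate the maximum of a regression function. Kiefer and Wolfowitz [14] take many small steps along estimated slopes. Box and Wilson [6] use a few large experiments, ending with the fit of a quadratic surface. Derman [9] singled out the parabola as a case which the first method ought to cover, and bounded its mean square error from both sides in terms of two curvature constants. We ask what the best of all procedures can do in the parabolic case, and how sequential it has to be.

In a fixed dimension one stage already gives a risk of order $1/n$, so the question is mainly one about many variables. The answer is that each method has its own range. When $d^2\ll n\ll d^3$, a suitably weighted Kiefer–Wolfowitz procedure, estimating one gradient per stage, is asymptotically minimax. This is so although the observations far outnumber the parameters, and the limiting risk does not depend on $n$ or $\sigma$. When $n\gg d^3$, the minimax risk is attained by fitting the whole surface first and then correcting the fitted maximum.

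Shamir [21] found the order $d^2/n$ for quadratics when the number of stages is unrestricted. Belitser, Ghosal and van Zanten [4] and Loginov et al. [15] have results on the number of stages needed for Hölder classes in a fixed dimension. For linear equations with one exact matrix-vector product per step, the optimality of Chebyshev methods is due to Nemirovsky [16]. Dereziński, Epperly and Meyer [8] proved it, up to a constant factor in the number of steps, for randomized algorithms. Those bounds do not apply here, since one stage can estimate a large number of gradients or use an entirely different design. The bounds against parallel queries which originate with [17] use nonquadratic functions. Kacham and Woodruff [13] bound the order of the number of rounds of noisy linear measurements needed to recover a low-rank matrix. I know of no earlier determination of $V_R$, or of the threshold $d^3$.

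Our first lower bound hides a product of orthogonal matrices in a linear system, a device familiar from [11]. We show that each stage uncovers only one more factor. The argument is a continuous relative of round elimination for pointer chasing [18], and it rests on the following known inequality. Let $\mu$ be Haar measure on $SO(p)$, let $H(\pi)$ be the entropy of $\pi$ relative to $\mu$, and let $\mathcal W$ be the quadratic Wasserstein distance for the Euclidean (for matrices, Frobenius) norm.

LEMMA. *If $p\ge4$, every probability measure $\pi$ on $SO(p)$ satisfies*

$$\mathcal W(\pi,\mu)^2\le 16\,H(\pi)/p.\tag{1}$$

Indeed, Ricci curvature at least $k>0$ implies $\mathcal W^2\le 2H/k$, even for the larger geodesic distance [19], and $SO(p)$ has Ricci curvature $(p-2)/4$ [2, Appendix F].

**3. A Two-Sided Bound.** Three conditions define the problem.

CONDITION 1. *The regression function is $M(x)=K-\frac12(x-\theta)^\top A(x-\theta)$, $x\in\mathbb R^d$. The number $K$, the vector $\theta$ and the symmetric matrix $A$ are unknown, with $|\theta|\le1$ and $K_1I\le A\le K_2I$. The constants $0<K_1<K_2$ are known.*

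CONDITION 2. *The observations are $y_i=M(x_i)+\sigma\varepsilon_i$, where $|x_i|\le1$, $\sigma>0$ is known, and the $\varepsilon_i$ are independent standard normal variables.*

CONDITION 3. *There are $R$ stages, some possibly empty. The number and positions of the points in a stage are measurable functions of the results of earlier stages and of an independent randomization. Whatever the data, at most $n$ points are used.*

Put $V_R=\inf\sup E|\hat\theta-\theta|^2$, the supremum being over $M$ and the infimum over designs and estimates $\hat\theta$. Write

$$h=\frac2{K_2-K_1},\qquad \gamma=\frac{K_2+K_1}{K_2-K_1},\qquad \rho=\frac{\sqrt{K_2}-\sqrt{K_1}}{\sqrt{K_2}+\sqrt{K_1}},\qquad t_r=T_r(\gamma)=\frac{\rho^r+\rho^{-r}}2 .$$

In this section $C$ denotes constants depending only on $K_1,K_2,\sigma$.

LEMMA 1. *Let $z\in\mathbb R^d$ and $m\ge18d$. One stage of at most $m$ observations yields an estimate $D=-A(z-\theta)+\zeta$ of $\nabla M(z)$ with $E\zeta=0$ and*

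$$E|\zeta|^2\le c_{m,d}\,\sigma^2\max(1,2|z|^2)\,d^2/m .$$

*Here $c_{m,d}\le24$, and $c_{m,d}\to2$ when $d\to\infty$ and $m/d\to\infty$.*

PROOF. Choose an orthonormal basis $u_1,\dots,u_d$ with $z=|z|u_1$. Put $k=\lfloor m/(2d+1)\rfloor-2$, $w_\pm=(1\pm\sqrt2|z|)/2$, and $w=|w_+|+|w_-|=\max(1,\sqrt2|z|)$.

For $j\ge2$, the central difference quotient in the direction $u_j$ at $\pm u_1/\sqrt2$, with half-width $1/\sqrt2$, is unbiased for the derivative there and has variance $\sigma^2$. Average $\lceil k|w_\pm|/w\rceil$ such quotients at each of the two points, and combine the averages with weights $w_\pm$. Since $\nabla M$ is affine, the result is unbiased for $u_j^\top\nabla M(z)$. Its variance is at most $\sigma^2w^2/k$.

For $j=1$, average $k$ copies of $(|z|+\frac12)y(u_1)+(|z|-\frac12)y(-u_1)-2|z|y(0)$, where $y(x)$ is an observation at $x$. This is unbiased with variance at most $4\sigma^2w^2/k$.

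At most $(2d+1)(k+2)\le m$ observations are used, and $E|\zeta|^2\le(d+3)\sigma^2w^2/k$. Since $k\ge m/(6d)$, and $k\sim m/(2d)$ in the stated limit, the lemma follows.

LEMMA 2. *There are a symmetric tridiagonal matrix $J=(J_{kl})_{0\le k,l\le R}$ with spectrum in $[K_1,K_2]$ and a unit vector $a=(a_0,\dots,a_R)$ such that $Ja=(\beta,0,\dots,0)$ for some $\beta$, and $|a_R|\ge1/t_R$.*

PROOF. Let $\lambda_j=(\gamma-\cos(j\pi/R))/h$, $0\le j\le R$. These points increase from $K_1$ to $K_2$. If $\ell_j$ are their Lagrange polynomials, $\ell_j(0)$ has the sign $(-1)^j=T_R(\gamma-h\lambda_j)$. Hence $\sum|\ell_j(0)|=t_R$.

Let $\Lambda=\operatorname{diag}(\lambda_j)$, and let $f$ be the unit vector with $f_j=(|\ell_j(0)|/t_R)^{1/2}$. For a polynomial $q$ of degree at most $R$ with $q(0)=1$,

$$1=\sum_j\ell_j(0)q(\lambda_j)\le t_R\sum_jf_j^2|q(\lambda_j)|\le t_R\,|q(\Lambda)f| .$$

Thus $f$ is at distance at least $1/t_R$ from the span of $\Lambda f,\dots,\Lambda^Rf$. The vectors $\Lambda f,\dots,\Lambda^{R+1}f$ are linearly independent. Orthonormalize them in this order, and let $J$ and $a$ represent $\Lambda$ and $f$ in the resulting basis. They have the stated properties.

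LEMMA 3. *Let $O$ have law $\pi$ on $SO(p)$, $p\ge4$. Let $Y=L(O)+\varepsilon$, where $L$ is linear with squared Hilbert–Schmidt norm $s$, and $\varepsilon$ is an independent standard normal vector. The conditional law $\pi_Y$ of $O$ given $Y$ satisfies*

$$E\,H(\pi_Y)\le\Big(\sqrt{H(\pi)}+\sqrt{2s/p}\Big)^2 .$$

PROOF. The left side is $H(\pi)$ plus the mutual information of $O$ and $Y$. By (1), couple $O$ with a Haar matrix $O'$ so that the second moment operator $B$ of $O-O'$ has trace at most $16H(\pi)/p$. The second moment operator of $O'$ is $I/p$. Therefore $\operatorname{Cov}O\le2I/p+2B$.

The normal law has the largest entropy for a given covariance, so the mutual information is at most

$$\tfrac12\log\det\big(I+2LL^\top/p+2LBL^\top\big)\le \frac sp+\tfrac12\operatorname{tr}\big[(2LBL^\top)^{1/2}\big]\le\frac sp+\sqrt{\frac{s\operatorname{tr}B}2}.$$

The first inequality uses $\det(I+P+Q)\le\det(I+P)\det(I+Q)$ for $P,Q\ge0$, and $\log(1+x)\le\min(x,\sqrt x)$. The second bounds the trace norm of $LB^{1/2}$ by the product of the Hilbert–Schmidt norms. The last expression is at most $s/p+\sqrt{8sH(\pi)/p}$, which suffices.

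THEOREM 1. *Under Conditions 1, 2 and 3,*

$$\frac1{t_R^2}\left(1-\frac{32R^6(K_2-K_1)^2\,n}{\sigma^2d^3}\right)\le V_R\le\frac1{t_R^2}+\frac{Cd^2}n .\tag{2}$$

*The right inequality holds for all $n,d,R$, and the left one whenever $d\ge4(R+1)$.*

PROOF. *The upper bound.* We use the Chebyshev iteration [10]. Put $\delta=d/\sqrt n$. We may suppose $\delta$ smaller than any given constant, since the estimate $0$ has risk at most 1. We may also suppose $\rho^{R-1}\ge\delta$. Otherwise we use only the largest number $R'$ of stages for which this holds, and then $t_{R'}^{-2}\le4\delta^2$.

In stage $r+1$ obtain the estimate $D_r$ of Lemma 1, with error $\zeta_r$, at the point $Z_r$, using $m_r=\lfloor(1-\rho)\rho^{R-1-r}n\rfloor$. For small $\delta$ we have $m_r\ge18d$, and $\sum m_r\le n$. The iterates are $Z_0=0$, $Z_1=hD_0/\gamma$, and

$$t_{r+1}Z_{r+1}=2t_r(\gamma Z_r+hD_r)-t_{r-1}Z_{r-1}.$$

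Let $F=\gamma I-hA$, so that $\|F\|\le1$. The vectors $f_r=t_r(Z_r-\theta)$ satisfy

$$f_1=Ff_0+h\zeta_0,\qquad f_{r+1}=2Ff_r-f_{r-1}+2ht_r\zeta_r .$$

The contribution of $f_0$ to $f_j$ is $T_j(F)f_0$. The noise term containing $\zeta_{j-k}$ is multiplied by $U_{k-1}(F)$, where $U_{k-1}$ is the Chebyshev polynomial of the second kind, and $\|U_{k-1}(F)\|\le k$. The $\zeta_r$ are martingale differences and $t_{j-k}/t_j\le2\rho^k$. Hence $b_j=E|Z_j-\theta|^2$ satisfies

$$b_j\le t_j^{-2}+16h^2\sum_{k=1}^jk^2\rho^{2k}E|\zeta_{j-k}|^2 .\tag{3}$$

By Lemma 1,

$$E|\zeta_r|^2\le C(1+b_r)\,\delta^2\rho^{-(R-1-r)}\le C(1+b_r)\,\delta.$$

The last bound and (3) give $b_j\le2$ by induction, for small $\delta$. The middle bound then gives $b_R\le t_R^{-2}+C\delta^2\sum_k k^2\rho^k$, as required.

*A prior distribution.* Let $p=\lfloor d/(R+1)\rfloor\ge4$, and write $x=(x^0,\dots,x^R,x^*)$ with $x^k\in\mathbb R^p$. Let $O_0,\dots,O_R$ be independent with law $\mu$. Fix a unit vector $v_{-1}$ and put $v_k=O_kv_{k-1}$.

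Take $J$ and $a$ from Lemma 2. Let $A$ be symmetric and block tridiagonal, with diagonal blocks $J_{kk}I$ and $(k,k-1)$ blocks $J_{k,k-1}O_k$, and let it act as $K_1I$ on $x^*$. Put

$$\theta=(a_0v_0,\dots,a_Rv_R,0).$$

Conjugation by the block diagonal matrix with blocks $O_k\cdots O_0$ shows that $A$ is orthogonally similar to $(J\otimes I)\oplus K_1I$. Also $|\theta|=1$, so Condition 1 holds. Moreover $A\theta=(\beta v_0,0,\dots,0)$. Choosing $K$ so that $M(0)=0$, we have

$$M(x)=\beta v_0^\top x^0-\sum_{k=1}^RJ_{k,k-1}(x^k)^\top O_kx^{k-1}-q(x),$$

where $q$ is a nonrandom quadratic form.

Fix a procedure. We supply additional information as follows. At each design point we disclose the $R$ numbers

$$y^k=J_{k,k-1}(x^k)^\top O_kx^{k-1}+\sigma R^{-1/2}\varepsilon^k,\qquad 1\le k\le R,$$

with independent standard normal $\varepsilon^k$. The procedure is run on $y=\beta v_0^\top x^0-\sum_ky^k-q(x)$, which has the correct law. At the end of stage $r$ we also disclose $O_{r-1}$.

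Let $\mathcal F_r$ be generated by the randomization and all that has been disclosed by the end of stage $r$. The design of stage $r+1$ is $\mathcal F_r$-measurable, and so is $v_{r-1}$. For $r\geq1$, given the randomization and $O_0$, the likelihood is a product of one factor for each of $O_1,\dots,O_R$. It follows that $O_r,\dots,O_R$ are independent given $\mathcal F_r$, as they also are for $r=0$. Denote their conditional laws by $\pi_{k,r}$, $k\ge r$. Then $\pi_{k,0}=\mu$, and $\pi_{k,r}$ is the Bayes update of $\pi_{k,r-1}$ by the numbers $y^k$ of stage $r$ alone.

*The information about each matrix.* Put $H_{k,r}=EH(\pi_{k,r})$ and

$$s_{k,r}=R\sigma^{-2}J_{k,k-1}^2\sum_{i\text{ in stage }r}|x_i^k|^2|x_i^{k-1}|^2 .$$

Apply Lemma 3 conditionally on $\mathcal F_{r-1}$, and then Minkowski's inequality. This gives $H_{k,r}^{1/2}\le H_{k,r-1}^{1/2}+(2Es_{k,r}/p)^{1/2}$ for $1\le r\le k$. Hence $H_{k,k}\le(2R/p)\sum_rEs_{k,r}$.

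The spectrum of $J$ forces $|J_{k,k-1}|\le(K_2-K_1)/2$. Separating even and odd blocks shows that $\sum_k|x^k|^2|x^{k-1}|^2\le\frac14$ on the unit ball. Consequently

$$\sum_{k=1}^RH_{k,k}\le\frac{R^2(K_2-K_1)^2\,n}{8\sigma^2p}.\tag{4}$$

*One vector per stage.* Let $\omega$ be the uniform law on the unit sphere of $\mathbb R^p$. Let $\nu_k$ be the law of $v_k$ given $\mathcal F_k$, and put $w_k^2=E\,\mathcal W(\nu_k,\omega)^2$. Thus $w_0=0$.

For a law $\pi$ on $SO(p)$ and a unit vector $v$, let $\phi(\pi,v)$ be the Wasserstein distance from $\omega$ to the law of $Ov$, $O\sim\pi$. Then $\mathcal W(\nu_k,\omega)=\phi(\pi_{k,k},v_{k-1})$. With the coupling used in Lemma 3,

$$\int\phi(\pi,v)^2\,\omega(dv)\le\int E|(O-O')v|^2\,\omega(dv)=\frac{E\|O-O'\|_F^2}p\le\frac{16H(\pi)}{p^2}.$$

Since $O$ is an isometry, $\phi(\pi,\cdot)$ is 1-Lipschitz. So for every law $\nu$ on the sphere,

$$\|\phi(\pi,\cdot)\|_{L^2(\nu)}\le\mathcal W(\nu,\omega)+4\sqrt{H(\pi)}/p.\tag{5}$$

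Given $\mathcal F_{k-1}$, the design of stage $k$ is fixed. Therefore $\pi_{k,k}$ depends only on $O_k$ and fresh errors, whereas $v_{k-1}$ depends only on $O_{k-1}$. They are conditionally independent, and we may use (5) with $\pi=\pi_{k,k}$ and $\nu=\nu_{k-1}$. Minkowski's inequality gives

$$w_k\le w_{k-1}+4H_{k,k}^{1/2}/p.$$

By Schwarz's inequality, (4), and $p\ge2d/(5R)$,

$$w_R^2\le\frac{2R^3(K_2-K_1)^2n}{\sigma^2p^3}\le\frac{32R^6(K_2-K_1)^2n}{\sigma^2d^3}.$$

Finally $|E(v_R\mid\mathcal F_R)|\le\mathcal W(\nu_R,\omega)$, because $\omega$ has mean zero. Every $\mathcal F_R$-measurable estimate thus has mean square error at least $a_R^2(1-w_R^2)$ in the block $a_Rv_R$ of $\theta$. With Lemma 2 this gives the left side of (2).

In particular $V_R\sim t_R^{-2}$ whenever $t_R^2d^2\ll n\ll d^3/R^6$, whether or not $R$ is bounded.

**4. The Asymptotic Minimax Risk.** From now on $d\to\infty$ and $n$ depends on $d$, while $K_1,K_2,\sigma$ stay fixed. Conditions 1, 2 and 3 are assumed throughout. Write $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$.

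Let $W$ be a symmetric $d\times d$ matrix with density proportional to $\exp(-d\|W\|_F^2/4)$. Its entries have variance $1/d$ off the diagonal and $2/d$ on it, and $EW^2=(1+1/d)I$. Each moment of $\|W\|$ is bounded in $d$, and $P(\|W\|>3)\to0$ [2].

LEMMA 4. *If $n/d^2\to\infty$, then $V_R\ge(4-o(1))\,\sigma^2d^2/(K_1^2n)$, uniformly in $R$.*

PROOF. Fix $L>0$ and a unit vector $e$. Put $s=Ld/\sqrt n$ and $K_0=K_1/(1-2s)$. Let $a$ be centered normal on $e^\perp$ with covariance $s^2I/d$, and take

$$A=K_0(I-ae^\top-ea^\top),\qquad M(x)=K_1e^\top x-\tfrac12x^\top Ax.$$

The event $|a|\le2s$ has probability tending to 1. On it, for large $d$, Condition 1 holds and $\theta=(1-2s)(e+a)/(1-|a|^2)$. The component of $\theta$ in $e^\perp$ is then $a+O(s^2)$.

Apart from known terms, an observation at $x$ is $K_0(e^\top x)a^\top x_\perp$ plus error, where $x_\perp$ is the component of $x$ in $e^\perp$. Since $|e^\top x|\,|x_\perp|\le\frac12$, the posterior law of $a$ is normal with precision matrix of trace at most $n(L^{-2}+K_0^2/4\sigma^2)$. Its covariance has trace at least $(d-1)^2$ divided by this number.

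Estimate $a$ by projecting $\hat\theta$ on the ball of radius $2s$ in $e^\perp$. The event $|a|>2s$ contributes $o(s^2)$ to the mean square error. Therefore

$$\sqrt{V_R}\ge(d-1)\big[n(L^{-2}+K_0^2/4\sigma^2)\big]^{-1/2}-o(s).$$

Let $d\to\infty$ and then $L\to\infty$.

The next lemma is a matrix form of the inequality of Blakley and Roy [5], obtained by adapting the usual entropy proof. It will show that nothing is gained by measuring some parts of $A$ more accurately than others.

LEMMA 5. *Let $G$ be a random symmetric matrix with finite second moments, and let $S(X)=E(GXG)$. Then $\overline{\operatorname{tr}}\,S^R(I)\ge(\overline{\operatorname{tr}}\,S(I))^R$ for every integer $R\geq1$.*

PROOF. The map $S$ is completely positive and is self-adjoint for the trace inner product. Replacing $S(X)$ by $S(X)+\epsilon X$ and letting $\epsilon\to0$ at the end, we may suppose that it preserves positive definiteness. Put $P=S(I)$, $q=\overline{\operatorname{tr}}P$, and $\Psi(X)=P^{-1/2}S(X)P^{-1/2}$.

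We use two facts about positive definite matrices. First, $\log\Psi(X)\ge\Psi(\log X)$, since $\Psi$ is positive and $\Psi(I)=I$ [7]. Second, $\operatorname{tr}P\log(P^{1/2}YP^{1/2})\ge\operatorname{tr}P(\log P+\log Y)$ [12]. Together they give

$$\overline{\operatorname{tr}}\,P\log S(X)\ge\overline{\operatorname{tr}}\,P\log P+\overline{\operatorname{tr}}\,S(\log X)\ge q\log q+\overline{\operatorname{tr}}\,P\log X .$$

Hence $Y=S^{R-1}(I)$ satisfies $\overline{\operatorname{tr}}\,P\log Y\ge(R-1)q\log q$. Jensen's inequality in an eigenbasis of $Y$ yields

$$\overline{\operatorname{tr}}\,S^R(I)=\overline{\operatorname{tr}}\,PY\ge q\exp\big(q^{-1}\overline{\operatorname{tr}}\,P\log Y\big)\ge q^R .$$

CONDITION 4. *$R$ is fixed, and $\tau=\sigma\sqrt{d^3/n}\to0$.*

LEMMA 6. *Under Condition 4, $V_R\ge(1-o(1))(\tau/K_1)^{2R}$.*

PROOF. Fix $L>0$, and put $s=L\tau/K_1$ and $K_0=K_1/(1-3s)$. Let $u$ be centered normal with covariance $I/d$, independent of $W$. Take

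$$A=K_0(I-sW),\qquad M(x)=\frac{K_1\,u^\top x}{1+d^{-1/4}}-\tfrac12x^\top Ax .$$

The event $\Omega=\{\|W\|\le3,\ |u|\le1+d^{-1/4}\}$ has probability tending to 1. On it, for large $d$, Condition 1 holds and $\theta=c_d\sum_{k\ge0}s^kW^ku$, with nonrandom $c_d\to1$.

Fix a procedure. At the end of stage $r$ disclose $u$ and the restriction of $W$ to a subspace $\mathcal E_r$. Let $\mathcal F_r$ contain the randomization, the observations and the disclosures up to that time. The subspaces are defined by

$$\mathcal E_1=\{0\},\qquad \mathcal E_{r+1}=\mathcal E_r+\operatorname{span}\{W^{r-1}u,\ g_r\},\qquad g_r=E(W^ru\mid\mathcal F_r).$$

By induction $W^{r-1}u$ and $\mathcal E_{r+1}$ are $\mathcal F_r$-measurable. Put $\xi_r=W^ru-g_r$, so that $g_0=0$ and $\xi_0=u$. The fourth moments of $|\xi_r|$ are bounded in $d$.

Estimate $W^Ru$ by projecting $s^{-R}(\hat\theta/c_d-\sum_{k<R}s^kW^ku)$ on the ball of radius $2\cdot3^R$. This estimate is $\mathcal F_R$-measurable. On $\Omega$ its error is at most $|\hat\theta-\theta|/(c_ds^R)+O(s)$, and the complement of $\Omega$ contributes $o(1)$ to its mean square error. Thus the maximum risk $V$ of the procedure satisfies

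$$\sqrt V\ge c_ds^R\big[(E|\xi_R|^2)^{1/2}-o(1)\big].\tag{6}$$

Here and below the error terms are uniform over procedures.

Given $u$ and the randomization, all the data are exact or noisy linear functionals of $W$, each chosen from earlier data. Hence, given $\mathcal F_r$, the matrix $G_r=W-E(W\mid\mathcal F_r)$ is centered normal on the space of symmetric $X$ which vanish on $\mathcal E_r$. Its precision form there is

$$Q_r(X)=\frac d2\|X\|_F^2+\frac{K_0^2s^2}{4\sigma^2}\sum_{i\text{ in stages }1,\dots,r}(x_i^\top Xx_i)^2 .$$

Its covariance operator $\Sigma_r$ is therefore $\mathcal F_{r-1}$-measurable, and $\Sigma_R\le\dots\le\Sigma_1\le(2/d)I$. Let $S_r$ be the map of Lemma 5 for a centered normal matrix with covariance $\Sigma_r$. Then $S_r-S_R$ is a positive map, and $S_r(I)\le2I$.

Since $g_{r-1}\in\mathcal E_r$, we have $\xi_r=G_rW^{r-1}u=G_r\xi_{r-1}$. So, given $\mathcal F_r$, the vector $\xi_r$ is centered normal with covariance

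$$C_r=S_r(\xi_{r-1}\xi_{r-1}^\top),\qquad \|C_r\|\le2|\xi_{r-1}|^2/d\qquad(r\geq1),$$

while $C_0=I/d$.

We claim that $N_r=C_r-S_r(C_{r-1})$ is negligible. Given $\mathcal F_{r-1}$, the map $S_r$ is fixed, and each entry of $N_r$ is a centered quadratic form in the normal vector $\xi_{r-1}$. The squared Frobenius norms of the matrices of these forms add up to $\|\Sigma_r\|_{HS}^2\le4$. Therefore

$$E\|N_r\|_F^2\le8E\|C_{r-1}\|^2=O(d^{-2}).$$

By self-adjointness, $|\operatorname{tr}S_R\cdots S_{r+1}(N_r)|\le2^R\sqrt d\,\|N_r\|_F$. Telescoping, and then using the positivity of $S_r-S_R$ and Lemma 5, we obtain

$$E|\xi_R|^2=E\operatorname{tr}C_R=E\,\overline{\operatorname{tr}}\,S_R\cdots S_1(I)+O(d^{-1/2})\ge E\big(\overline{\operatorname{tr}}\,S_R(I)\big)^R-o(1).\tag{7}$$

Because $\dim\mathcal E_R\le2R$, the form $Q_R$ acts on a space of dimension $N\sim d^2/2$. Its trace is at most $dN/2+K_0^2s^2n/(4\sigma^2)\sim(1+L^2)d^3/4$. Hence

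$$\overline{\operatorname{tr}}\,S_R(I)=\frac{\operatorname{tr}\Sigma_R}d\ge\frac{N^2}{d\operatorname{tr}Q_R}\ge\frac{1-o(1)}{1+L^2}.$$

By (6) and (7), $V_R\ge(1-o(1))(\tau/K_1)^{2R}\,[L^2/(1+L^2)]^R$. Since $L$ is arbitrary, the lemma follows.

LEMMA 7. *Under Condition 4, for any fixed positive $\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2<1$,*

$$V_R\le(1+o(1))\left[\Big(\frac{\tau^2}{\alpha_1K_1^2}\Big)^R+\frac{4\sigma^2d^2}{\alpha_2K_1^2n}\right].\tag{8}$$

PROOF. There is an array of at most $8d^2$ vectors in $\{-1,1\}^d$ in which any four coordinates are uniformly distributed [1]. Scale it by $d^{-1/2}$, and replicate it in the first stage to obtain $m\sim\alpha_1n$ points $x_l$. For $i<j$ put

$$\hat A_{ij}=\hat A_{ji}=-\frac{d^2}m\sum_lx_{li}x_{lj}y_l .$$

By the orthogonality of the array, these estimates are unbiased, independent and normal, with variance $\sigma^2d^2/m$.

In the same stage estimate each $A_{ii}$ by averaging $\lceil3m/d^2\rceil$ fresh copies of $2y(0)-y(e_i)-y(-e_i)$, where $e_i$ is the $i$th coordinate vector. Add independent normal noise to make the variance exactly $2\sigma^2d^2/m$. This costs $o(n)$ observations. We now have

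$$\hat A=A+\eta W,\qquad \eta^2=\sigma^2d^3/m\sim\tau^2/\alpha_1.$$

Let $\hat X=\hat A^{-1}$ if $\hat A\ge K_1I/2$, and $\hat X=0$ otherwise. Starting from $Z_{-1}=Z_0=0$, define

$$Z_{r+1}=Z_r+\hat X\big[D_r+\eta^2(\overline{\operatorname{tr}}\hat X)(Z_r-Z_{r-1})\big],\qquad0\le r<R.\tag{9}$$

Here $D_r$, with error $\zeta_r$, is the estimate of Lemma 1 at $Z_r$, made from fresh observations in stage $r+1$. Allot $\lfloor\alpha_2n\rfloor$ observations to $D_{R-1}$, and $\lfloor(1-\alpha_1-\alpha_2)n/R\rfloor$ to each earlier $D_r$. For large $d$ the total is at most $n$. The last term of (9) is a correction of the Onsager type, as in [3].

Put $X=A^{-1}$. Write $O^*(\epsilon)$ for a quantity of norm at most $C\epsilon(1+\|W\|)^C$, with $C$ independent of $d$ and $M$. In both cases of the definition of $\hat X$,

$$\hat X=X+O^*(\eta),\qquad I-\hat XA=\eta XW+O^*(\eta^2).$$

In the second case this holds because $\eta\|W\|>K_1/2$. Define

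$$\Gamma_0=I,\qquad\Gamma_1=XW,\qquad\Gamma_{r+1}=XW\Gamma_r-(\overline{\operatorname{tr}}X)X\Gamma_{r-1}.$$

Induction on (9) gives, for $r\ge1$,

$$Z_r-\theta=-\eta^r\big(\Gamma_r+O^*(\eta)\big)\theta+\hat X\zeta_{r-1}+\sum_{j<r-1}O^*(\eta)\,\zeta_j,\tag{10}$$

where the coefficient matrices depend only on $A$ and $W$.

Given $W$, the $\zeta_j$ are martingale differences. Since $d^2/n=O(\eta^2)$, Lemma 1 and (10) give inductively $E(|\zeta_j|^2\mid W)=O^*(d^2/n)$, and $E(|Z_r-\theta|^2\mid W)=O^*(\eta^2)$ for $r\ge1$. It follows that $E(\max(1,2|Z_{R-1}|^2)\mid W)\le2+O^*(\eta)$. Using the limiting constant of Lemma 1 for $\zeta_{R-1}$, we find, uniformly in $M$,

$$E|Z_R-\theta|^2\le\eta^{2R}\big(E|\Gamma_R\theta|^2+o(1)\big)+(4+o(1))\frac{\sigma^2d^2}{\alpha_2K_1^2n}.\tag{11}$$

It remains to compute $E\,\Gamma_R^\top\Gamma_R$, for which we use the genus expansion of Wick's formula [20]. Let $B_0,\dots,B_{2k}$ be nonrandom matrices of bounded norm. Each term in the expansion of $E(B_0WB_1\cdots WB_{2k})$ is $d^{-k}$ times at most $k$ traces times one product of the $B_i$ and their transposes. The terms with $k$ traces correspond to the noncrossing pairings of the $W$'s. Each of these is evaluated by repeatedly replacing an innermost pair $WBW$ by $(\overline{\operatorname{tr}}B)I$. The other terms are $O(1/d)$ in operator norm.

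By its recursion, $\Gamma_R$ is the sum of all words obtained from $(XW)^R$ by replacing disjoint adjacent pairs $WXW$ by $-(\overline{\operatorname{tr}}X)I$. Consider a noncrossing pairing of $(WX)^R(XW)^R$ which has $j$ adjacent pairs other than the middle one. Its total coefficient in $E\,\Gamma_R^\top\Gamma_R$ is $\sum_i\binom ji(-1)^i$, which vanishes unless $j=0$. Only the completely nested pairing has $j=0$. Thus

$$E\,\Gamma_R^\top\Gamma_R=(\overline{\operatorname{tr}}X^2)^RI+O(1/d).$$

Since $\overline{\operatorname{tr}}X^2\le K_1^{-2}$ and $|\theta|\le1$, (11) implies (8).

THEOREM 2. *Let Conditions 1, 2 and 3 hold with $R,K_1,K_2,\sigma$ fixed, and let $d\to\infty$.*

(a) *If $n/d^2\to\infty$ and $n/d^3\to0$, then $V_R\to t_R^{-2}$.*

(b) *If $n/d^3\to\infty$ and $n^{R-1}/d^{3R-2}\to0$, then $V_R\sim\big(\sigma^2d^3/(K_1^2n)\big)^R$.*

(c) *If $n^{R-1}/d^{3R-2}\to\infty$, then $V_R\sim4\sigma^2d^2/(K_1^2n)$, and no number of stages does asymptotically better.*

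PROOF. Part (a) is contained in Theorem 1. Condition 4 holds in both of the other cases, and the ratio of $d^2/n$ to $\tau^{2R}$ is a constant multiple of $n^{R-1}/d^{3R-2}$. In (b) the first term of (8) dominates. Take $\alpha_1$ arbitrarily close to 1 and compare with Lemma 6. In (c) the second term dominates. Take $\alpha_2$ arbitrarily close to 1 and compare with Lemma 4.

COROLLARY. *Let Conditions 1, 2 and 3 hold with $K_1,K_2,\sigma$ fixed, and let $n=\lfloor d^\alpha\rfloor$ with $\alpha>2$, $\alpha\ne3$. The fully sequential risk $V_n$ has exact order $d^2/n$. A sequence $R=R(d)$ satisfies $V_R=O(d^2/n)$ if and only if, for all large $d$,*

$$R\ge\frac{(\alpha-2)\log d}{2\log(1/\rho)}-O(1)\quad\text{when }\alpha<3,\qquad\qquad R\ge\frac{\alpha-2}{\alpha-3}\quad\text{when }\alpha>3 .$$

PROOF. The first assertion follows from Lemma 4 and the right side of (2).

Let $\alpha<3$. The stated condition is equivalent to $t_R^{-2}=O(d^2/n)$, so it is sufficient by (2). If it fails, there is a subsequence along which $R=O(\log d)$ and $t_R^{-2}n/d^2\to\infty$. Along it the left side of (2) is $(1-o(1))t_R^{-2}$, which proves necessity.

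Let $\alpha>3$. For fixed $R$, Lemmas 6 and 7 show that $V_R=O(d^2/n)$ exactly when $\tau^{2R}=O(d^2/n)$, that is, when $R(\alpha-3)\ge\alpha-2$. For smaller $R$, Lemma 6 gives $V_Rn/d^2\to\infty$. Since $V_R$ is nonincreasing in $R$, the proof is complete.

Thus one stage never attains the sequential rate, and two stages attain it only from $n=d^4$ on. For $2<\alpha<3$ no bounded number of stages attains it, and the number required increases with the number of observations.
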